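\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,natbib,enumitem}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{ass}{Assumption}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\ii}{\mathrm i}
\newcommand{\eps}{\epsilon}
\newcommand{\dto}{\stackrel{d}{\longrightarrow}}
\newcommand{\Pto}{\stackrel{\mathbb P}{\longrightarrow}}

\title{\textbf{Optimal Covariate Balancing under Interference\\
with Approximately Low-rank Structures}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
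Covariate balancing under interference rests on a low-rank outcome model, which will rarely hold exactly. Sengupta, Imai and Papadogeorgou (2025) proved that the minimum-norm balancing estimator remains asymptotically normal under misspecification. We determine how far its noise variance can be lowered without changing its center. Suppose that the mean outcomes of $M$ units are within $M^{-\alpha}$ of their projection on an auxiliary structure, whose rank may be any $o(M)$. When $1/(2k+2)<\alpha<1/(2k)$, the smallest attainable variance is governed by the $k$th Bhattacharyya bound of the error distribution. We construct an estimator that attains this variance without knowing the error distribution or the propensity score, and we prove a matching minimax lower bound for bounded weights. For non-Gaussian errors and non-constant weights, the improvement over the balancing estimator is strict at every $\alpha>0$. The results come with valid confidence intervals and apply to a single network with arbitrarily dependent treatments.
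\end{abstract}

\section{Introduction}

When units interfere with one another, there are too many treatment patterns to model the propensity score reliably. \citet{sip}, henceforth SIP, avoid this task by assuming that the mean potential outcomes have a known low-rank structure, and by choosing the weights of smallest norm that balance it. Their main result, Theorem~4.2, allows the structure to be wrong. With independent clusters, fixed rank and i.i.d.\ errors, the balancing estimator is asymptotically normal around a pseudo-true value. Its variance is the sum of a sampling term and a noise term, and the latter is proportional to the error variance $\sigma^2$.

If the structure is exactly right, classical adaptive estimation can replace $\sigma^2$ by the inverse Fisher information of the errors. It does so by applying a nonlinear function to the residuals. Under misspecification, that function also acts on the omitted part of the mean and moves the center of the estimator. Spillovers from distant units are a natural source of such omitted terms, and SIP list approximately low-rank structures among their open problems.

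In this paper, we find the optimal variance as a function of the size of the omitted terms. Let $M$ be the number of units. Suppose that an auxiliary structure with vanishing leverages fits the mean outcomes up to $M^{-\alpha}$. The structure used for balancing may be misspecified by any amount. For a causal contrast with bounded weights, the best possible replacement for $\sigma^2$ is
\[
B_k\qquad\text{when}\qquad \frac1{2(k+1)}<\alpha<\frac1{2k},\qquad k=1,2,\dots,
\]
where $B_1\le B_2\le\dots\le\sigma^2$ are the Bhattacharyya bounds of the error law. The first of these is the inverse Fisher information, and all are strictly below $\sigma^2$ unless the errors are Gaussian. For Gumbel errors, for example, $B_k=\sum_{j\le k}j^{-2}$ and $\sigma^2=\pi^2/6$.

Theorem~\ref{thm:clt} gives an estimator that attains $B_k$, together with a confidence interval. It requires neither partial interference nor positivity, and the error law need not have a density. Corollary~\ref{cor:cluster} is the resulting sharpening of the central limit theorem of SIP, with the same center and a smaller variance. Theorem~\ref{thm:lower} shows that no estimator does better given the treatments and covariates. It also shows that an approximation condition on the mean, which we add to the assumptions of SIP, cannot be dispensed with.

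\subsection*{Related literature}

Adaptation to an unknown error law in regression goes back to \citet{bickel}; see \citet{feng} for a recent treatment. \citet{athey} and \citet{kim} apply it to treatment effects. The latter is closest to our setting, and assumes no interference and a correctly specified mean of fixed dimension. \citet{huber}, \citet{portnoy} and \citet{mammen} study $M$-estimators in correctly specified models of growing dimension, and \citet{yu} adapt to the error law in the presence of a smooth nonparametric component. The efficiency benchmark in these papers is the Fisher information, which is our first step, $k=1$. Our contribution concerns the coarser approximations under which that benchmark is out of reach. That information bounds can be unattainable was shown by \citet{ritov}. We know of no earlier result that identifies the higher bounds of \citet{bhatt} as minimax variances under misspecification.

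Several of our tools are borrowed. Estimating functions that are orthogonal to nuisance parameters to higher order were developed by \citet{waterman}, \citet{mackey} and \citet{bonhomme}. Our quadratic program is a constrained form of the penalized score estimator of \citet{cox}. Dividing by a characteristic function is the deconvolution device of \citet{stefanski}, and our contraction argument uses the Fourier metric of \citet{gabetta}. The idea of disguising a rough mean as noise in a lower bound appears in \citet{wang}.

\section{Setup}

This section states the outcome model and recalls the result that we improve.

\subsection{Assumptions}

There are $M$ units in $n\ge1$ clusters, so a single network is allowed. Cluster $c$ has size $M_c$, covariates $\bm X_c$ and binary treatments $\bm A_c$. We call the collection of all treatments and covariates the \emph{design}, and we index the units by $i=1,\dots,M$.

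\begin{ass}[Outcome model]\label{ass:model}
The observed outcomes are $\bm Y=\bm g+\bm\eps$, where $\bm g\in\mathbb R^M$ is a function of the design. Given the design, the errors are i.i.d.\ from a fixed unknown law $F$ with mean zero and variance $\sigma^2\in(0,\infty)$.
\end{ass}

This is the observed-data model implied by Assumptions~2.2, 2.6 and~3.2 of SIP. The mean $g_i$ may depend on the treatments of all units. We write $\varphi$ for the characteristic function of $F$.

\subsection{Causal estimand and the balancing estimator}

A low-rank structure posits that the mean outcomes of cluster $c$ under treatment pattern $\bm a$ equal $\bm\Lambda_c(\bm a)\bm h$, for a known matrix $\bm\Lambda_c(\bm a)$. Given a counterfactual weight $f$, put
\[
\bm\Lambda_c=\bm\Lambda_c(\bm A_c),\qquad
\bm v_c=\frac1{M_c}\sum_{\bm a}f(\bm a,\bm X_c)\bm\Lambda_c(\bm a)^\top\bm 1 .
\]
If the structure is correct, the causal estimand is $\mu_f=\E[\bm v_c]^\top\bm h$. The \emph{balancing weights} are the minimum-norm solution of $\sum_c\bm\Lambda_c^\top\bm w_c=n^{-1}\sum_c\bm v_c$, and the balancing estimator is $\bm w^\top\bm Y$. We have absorbed the factor $1/n$ into the weights.

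\begin{ass}[Clustered sampling]\label{ass:cluster}
The clusters are i.i.d., $n\to\infty$, and $\bm\Lambda_c$ has a fixed number of columns. The matrix $\bm V=\E[\bm\Lambda_c^\top\bm\Lambda_c]$ is invertible, and $M_c$, $\|\bm\Lambda_c\|^4$, $\|\bm\Lambda_c^\top\bm g_c\|^2$ and $\|\bm v_c\|^2$ have finite means. Finally, $\E[\bm v_c]\ne\bm0$.
\end{ass}

The last condition excludes the case in which there is no noise term to reduce. The others follow from the hypotheses of Theorem~4.2 of SIP. Let $\bm h^*=\bm V^{-1}\E[\bm\Lambda_c^\top\bm g_c]$, $\mu^*=\E[\bm v_c]^\top\bm h^*$ and $\bm w_c^*=\bm\Lambda_c\bm V^{-1}\E[\bm v_c]$. In the notation of SIP, $\mu^*=\mu_f(\bm\Lambda,\bm\Lambda^*)$ and $\bm w^*_c=\mathcal P\bm w_{\mathrm{IPW},c}$. Their theorem states that
\begin{equation}\label{eq:sip}
\sqrt n(\bm w^\top\bm Y-\mu^*)\dto\mathcal N(0,\sigma^2_{\rm bal}),\qquad
\sigma^2_{\rm bal}=\sigma^2_{\rm samp}+\sigma^2\E\|\bm w_c^*\|^2,
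\end{equation}
where $\sigma^2_{\rm samp}=\Var\{\bm v_c^\top\bm h^*+\bm w_c^{*\top}(\bm g_c-\bm\Lambda_c\bm h^*)\}$. Under correct specification, $\mu^*=\mu_f$.

The sampling term $\sigma^2_{\rm samp}$ is the asymptotic variance of the conditional center
\[
\theta=\bm w^\top\bm g ,
\]
and the noise term comes from estimating $\theta$. If the structure is correct, $\theta=n^{-1}\sum_c\bm v_c^\top\bm h$ is the in-sample causal estimand, which is meaningful on a single network. We therefore take $\theta$ as our target and return to $\mu^*$ in Corollary~\ref{cor:cluster}. Unless stated otherwise, $\bm w$ may be any nonzero function of the design, such as entropy balancing weights or known inverse-probability weights. We write
\[
\bar w=\frac1M\sum_iw_i,\qquad \bm u=\bm w-\bar w\bm1 .
\]

\section{Residual-adjusted balancing estimators}

In this section, we quantify misspecification, introduce the relevant variance bounds, and construct the estimator.

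\subsection{Approximate low-rank structures}

Let $\bm H$ be the $M\times M$ orthogonal projection onto the columns of an \emph{auxiliary structure}. It is a known function of the design, satisfies $\bm H\bm1=\bm1$, and is used only to form residuals. Let $\ell=\max_iH_{ii}$ be its largest leverage. Fix an integer $k\ge1$.

\begin{ass}[Approximation of order $k$]\label{ass:approx}
We have $\|(\bm I-\bm H)\bm g\|_\infty\le\delta$, where
\[
\eta:=\sqrt M\,\delta^{k+1}+\delta+\sqrt\ell+\frac{\|\bm w\|_\infty}{\|\bm w\|}\Pto0 .
\]
If $\E\eps^4=\infty$, the term $\sqrt M\,\ell$ is added to $\eta$.
\end{ass}

With four moments, the leverages may vanish arbitrarily slowly, so the auxiliary rank may be any $o(M)$. An approximation error $\delta=M^{-\alpha}$ with any $\alpha>0$ is covered by taking $k$ large.

\begin{example}[An over-specified structure]
Suppose that the true structure is contained in a known larger one, as in Section~4.2 of SIP. Taking this structure and a constant as the auxiliary structure gives $\delta=0$. If its rank is fixed and its i.i.d.\ cluster blocks have finite fourth moments, then $\ell=o_{\PP}(n^{-1/2})$. Hence no condition on $F$ beyond a finite variance is needed.
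\end{example}

\begin{example}[Interference of unbounded range]\label{ex:decay}
Let $\bm X_i\in[0,1]^p$. Let $A_{i(0)}$ be the treatment of unit $i$ and $A_{i(l)}$ that of its $l$th nearest neighbor, with zeros once the neighbors are exhausted. In the spirit of \citet{leung}, suppose that influence decays with $l$:
\[
|g_i-g_j|\le C\Big(\|\bm X_i-\bm X_j\|+\sum_{l\ge0}2^{-l/D_0}|A_{i(l)}-A_{j(l)}|\Big).
\]
No structure of fixed rank need be correct. Put $D=p+D_0$. By discretizing the covariates and matching the first $D_0\log_2(1/x)$ treatments, we can partition the units into $O(x^{-D})$ classes within which the right side is $O(x)$. Group indicators then give $\delta=M^{-1/D+o(1)}$; see Corollary~\ref{cor:lip}.
\end{example}

\subsection{A hierarchy of variance bounds}

Suppose that a residual equals $\eps+\rho$, where $\rho$ is an omitted term of size $\delta$. We may replace it by $\psi(\eps+\rho)$ without moving the center if $\E\psi(\eps+\rho)$ equals a constant plus $\rho$, up to $o(M^{-1/2})$. A Taylor expansion suggests the following definition. Let $\mathcal T$ be the space of real trigonometric polynomials with rational frequencies, including the constants.

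\begin{defn}[Variance bound of order $k$]
\[
B_k=\inf\big\{\Var\,\psi(\eps):\ \psi\in\mathcal T,\ \E\psi'(\eps)=1,\ \E\psi^{(j)}(\eps)=0\text{ for }2\le j\le k\big\}.
\]
\end{defn}

\begin{prop}[Properties of the bounds]\label{prop:B}
Let $F$ have mean zero and variance $\sigma^2\in(0,\infty)$.
\begin{enumerate}[label=(\alph*)]
\item There are a function $\psi_k$ with $\E\psi_k(\eps)=0$ and $\E\psi_k(\eps)^2=\E[\eps\psi_k(\eps)]=B_k$, and real numbers $\kappa_1=B_k,\kappa_2,\dots,\kappa_k$, such that
\begin{equation}\label{eq:dual}
\E[\psi_k(\eps)e^{\ii t\eps}]=\varphi(t)\sum_{j=1}^k\kappa_j(\ii t)^j,\qquad t\in\mathbb R .
\end{equation}
Every $\psi$ that is feasible in the definition of $B_k$ satisfies $\E(\psi-\psi_k)^2=\E\psi^2-B_k$.
\item We have $B_k\le B_{k+1}\le\sigma^2$, and $B_k=\sigma^2$ if and only if $F$ is Gaussian.
\item Suppose that $s_1,\dots,s_k\in L^2(F)$ satisfy $\E[s_j\psi]=\E\psi^{(j)}$ for all $\psi\in\mathcal T$. Then $\psi_k(\eps)$ is the projection of $\eps$ on the span of $s_1(\eps),\dots,s_k(\eps)$.
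\end{enumerate}
\end{prop}

For a sufficiently regular density $p_F$, we have $s_j=(-1)^jp_F^{(j)}/p_F$, and part (c) identifies $B_k$ as the $k$th Bhattacharyya bound for a location parameter.

\begin{example}[Three error laws]\label{ex:laws}
A centered Gumbel error is $-\log E$ plus a constant, with $E$ standard exponential. Here $s_j$ is a mean-zero polynomial of degree $j$ in $E$. The orthonormal Laguerre polynomials satisfy $\E[L_j(E)\log E]=-1/j$ for $j\ge1$. Hence $B_k=\sum_{j\le k}j^{-2}$, which increases strictly to $\sigma^2=\pi^2/6$.

Whenever $F$ has a density, the left side of \eqref{eq:dual} vanishes as $t\to\infty$. For the standard Laplace law, $\varphi(t)=1/(1+t^2)$, so $\kappa_j=0$ for $j\ge2$ and $\psi_k=B_k\,\mathrm{sign}$. Since $B_k\ge B_1=1$, we get $B_k=1=\sigma^2/2$ for every $k$. For a uniform law, the same argument forces all $\kappa_j$ to vanish, so $B_k=0$.
\end{example}

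\subsection{Constructing the estimator}

Enumerate the positive rationals as $t_1,t_2,\dots$ with $t_l\le l$. For an integer $K$, let $\bm b(x)=(e^{\ii t_lx})_{l\le K}$. Throughout, we identify $\mathbb C^K$ with $\mathbb R^{2K}$, so $\bm c^\top\bm b\in\mathcal T$ for every $\bm c\in\mathbb R^{2K}$.

First, we form leave-one-out residuals. Put $G_{ii}=0$ and $G_{ij}=H_{ij}/(1-H_{ii})$ for $j\ne i$, and let
\[
\bm r=(\bm I-\bm G)\bm Y,\qquad \nu_i=\frac{1-H_{ii}}{M-\mathrm{tr}\,\bm H}.
\]
Then $\bm r=\bm\eps+\bm\rho-\bm G\bm\eps$, where $\bm\rho=(\bm I-\bm G)\bm g$ is due to misspecification and $\bm G\bm\eps$ to estimation.

Second, we remove the effect of estimation. For a function $\chi$, write $\Pi_i(t;\chi)=\prod_j\chi(-tG_{ij})$. The characteristic function of $-(\bm G\bm\eps)_i$ is $\Pi_i(t;\varphi)$. Starting from $\hat\chi_0\equiv1$, define
\begin{equation}\label{eq:iter}
\hat\chi_{l+1}(t)=\mathrm{clip}_t\Big\{\sum_i\nu_i\frac{e^{\ii tr_i}}{\Pi_i(t;\hat\chi_l)}\Big\},\qquad |t|\le K,
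\end{equation}
where $\mathrm{clip}_t$ is the projection onto the disc $\{z\in\mathbb C:|z-1|\le Kt^2\}$. Let $\hat\chi$ be the iterate with index $\lceil\log_2M\rceil$, and set
\[
\hat{\bm b}_i=\Big(\frac{e^{\ii t_lr_i}}{\Pi_i(t_l;\hat\chi)}\Big)_{l\le K},\qquad
\hat{\bm m}_j=\big((\ii t_l)^j\hat\chi(t_l)\big)_{l\le K}.
\]

Third, we choose the transformation. Let $\hat{\bm\Sigma}$ be the sample covariance matrix of the $\bm b(r_i)$. Let $\hat{\bm c}$ and $\hat B$ be the solution and the value of
\begin{equation}\label{eq:qp}
\min_{\bm c}\ \bm c^\top\hat{\bm\Sigma}\bm c+\|\bm c\|^2/K
\quad\text{subject to}\quad \bm c^\top\hat{\bm m}_1=1,\quad \bm c^\top\hat{\bm m}_j=0\ \ (2\le j\le k).
\end{equation}
The \emph{residual-adjusted estimator of order $k$} is
\[
\hat\theta_k=\bm w^\top\bm Y+\sum_iu_i\big(\hat{\bm c}^\top\hat{\bm b}_i-r_i\big).
\]
If any step is undefined, we set $\hat\theta_k=\bm w^\top\bm Y$. This has vanishing probability under our assumptions.

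The main difficulty is that $\hat\chi$ does not estimate $\varphi$ at the rate $M^{-1/2}$, because misspecification biases it by order $\delta^2$. We show that it estimates $\varphi\omega$ at essentially this rate, where $\omega$ is an unknown function that is analytic on a disc of radius $1/(4\delta)$. The constraints in \eqref{eq:qp} then cancel the effects of both $\omega$ and $\bm\rho$ up to order $\delta^{k+1}$.

\section{Asymptotic inference}

We now give the limiting distribution of $\hat\theta_k$ and show that its variance is optimal. Proofs are in the appendix.

\subsection{Asymptotic normality}

Let $\hat\sigma^2=M^{-1}\sum_ir_i^2$, and define
\[
\mathcal V_k=B_k\|\bm u\|^2+\sigma^2M\bar w^2,\qquad
\hat{\mathcal V}=\hat B\|\bm u\|^2+\hat\sigma^2M\bar w^2 .
\]
The conditional variance of $\bm w^\top\bm Y$ is $\sigma^2\|\bm w\|^2$, which is $\mathcal V_k$ with $\sigma^2$ in place of $B_k$.

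\begin{theorem}[Asymptotic normality under approximate low rank]\label{thm:clt}
Suppose that Assumptions~\ref{ass:model} and~\ref{ass:approx} hold. Let $K$ be a function of the design with $K\Pto\infty$ and $K\le C\log(1/\eta)$ for a constant $C$. Then:
\begin{enumerate}[label=(\alph*)]
\item $\hat B\Pto B_k$, $\hat\sigma^2\Pto\sigma^2$, and
\begin{equation}\label{eq:lin}
\hat\theta_k-\theta=\sum_i\{u_i\psi_k(\eps_i)+\bar w\eps_i\}+o_{\PP}(\|\bm w\|).
\end{equation}
\item If $B_k>0$, then $(\hat\theta_k-\theta)/\sqrt{\mathcal V_k}\dto\mathcal N(0,1)$.
\item For every $z>0$, $\liminf\PP\big(|\hat\theta_k-\theta|\le z\hat{\mathcal V}^{1/2}\big)\ge2\Phi(z)-1$. If $B_k>0$, the probability converges to $2\Phi(z)-1$.
\end{enumerate}
\end{theorem}

The theorem applies to every deterministic sequence of designs and means that satisfies the assumptions. It is therefore uniform over such means, and it places no model on the treatments. In the clustered setting, it sharpens \eqref{eq:sip} as follows.

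\begin{corollary}[Improvement on the balancing estimator]\label{cor:cluster}
Let $\bm w$ be the balancing weights, and suppose that Assumption~\ref{ass:cluster} holds. Then $\sum_iw_i^4=O_{\PP}(\|\bm w\|^4/M)$, so $\|\bm w\|_\infty/\|\bm w\|\Pto0$. Under the conditions of Theorem~\ref{thm:clt},
\[
\sqrt n(\hat\theta_k-\mu^*)\dto\mathcal N\Big(0,\ \sigma^2_{\rm bal}-(\sigma^2-B_k)\,\E\|\bm w_c^*-\bar w^*\bm1\|^2\Big),
\qquad \bar w^*=\frac{\E[\bm1^\top\bm w_c^*]}{\E M_c}.
\]
If $\hat\sigma^2_{\rm bal}$ is consistent for $\sigma^2_{\rm bal}$, this variance is consistently estimated by $\hat\sigma^2_{\rm bal}-(\hat\sigma^2-\hat B)\,n\|\bm u\|^2$.
\end{corollary}

By Proposition~\ref{prop:B}(b), the reduction is strict unless the errors are Gaussian or the limiting weights are constant. Consider a contrast such as the global treatment effect, for which $\sum_{\bm a}f(\bm a,\bm X_c)=0$. If the structure contains an intercept, then $\bar w^*=0$, and the entire noise term is multiplied by $B_k/\sigma^2$. It is halved for Laplace errors and disappears for uniform errors.

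\subsection{Optimality}

We next fix a deterministic sequence of designs. Let $\mathcal G\subset\mathbb R^M$ be a class of means. Consider the models $\bm Y=\bm\xi+\bm\eps$ in which $\bm\xi\in\mathcal G$ and the errors are i.i.d.\ from a law $F'$ with $\chi^2(F',F)\le L/M$. The mean of $F'$ is counted as part of $\bm g$, so the target is $\theta=\bm w^\top\E\bm Y$. For a sequence of estimators $\tilde\theta$, define the worst-case concentration
\[
\mathcal C_z(\tilde\theta)=\lim_{L\to\infty}\limsup_{M\to\infty}\ \inf_{\bm\xi,F'}\ \PP_{\bm\xi,F'}\big(|\tilde\theta-\theta|\le z\sqrt{\mathcal V_k}\big).
\]

\begin{theorem}[Minimax lower bound]\label{thm:lower}
Suppose that $B_k>0$, $\delta\le1$, and $\|\bm w\|_\infty/\|\bm w\|=o\{(\delta/\log M)^k\}$. Suppose also that one of the following holds:
\begin{enumerate}[label=(\roman*)]
\item $\bm H\bm w=\bm w$, and $\mathcal G$ contains every $\bm\xi$ with $\|(\bm I-\bm H)\bm\xi\|_\infty\le\delta$;
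\item $\mathcal G$ contains every $\bm\xi$ with $\|\bm\xi\|_\infty\le\delta$ that is supported on a set $\mathcal S$ of units, where $\sum_{i\notin\mathcal S}u_i^2=o(\|\bm w\|^2)$.
\end{enumerate}
Then $\mathcal C_z(\tilde\theta)\le2\Phi(z)-1$ for every sequence of estimators and every $z>0$. Equality holds for any estimator that satisfies \eqref{eq:lin}, under $F$, along every sequence of means in $\mathcal G$. If $\bar w=0$, the bound holds even when $F'=F$ is known.
\end{theorem}

The balancing weights satisfy $\bm H\bm w=\bm w$ whenever the auxiliary structure contains the one used for balancing. Call the weights \emph{bounded} if $\sqrt M\|\bm w\|_\infty=O(\|\bm w\|)$. For bounded weights and $\delta=M^{-\alpha}$, Theorem~\ref{thm:clt} requires $\alpha>1/(2k+2)$ and Theorem~\ref{thm:lower} requires $\alpha<1/(2k)$. Between these values, $\mathcal V_k$ is thus the exact minimax variance.

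For Gumbel errors, each step is a strict loss. In particular, the Fisher information bound is unattainable when $\alpha<1/4$. If $\delta$ decays more slowly than every power of $M$, the lower bound applies for all $k$. Since $B_k\uparrow\sigma^2$, the unadjusted estimator of SIP is then minimax. A polynomial approximation rate is therefore needed for a general improvement on \eqref{eq:sip}.

\subsection{Interference without an exact low-rank structure}

Finally, we treat classes such as that of Example~\ref{ex:decay}. Let $\mathrm{dist}$ be a known pseudometric on the units, determined by the design. Suppose that, for constants $C$ and $D>2$ and every $x\in(0,1]$, the units can be partitioned into at most $Cx^{-D}$ sets of diameter at most $x$. Let
\[
\mathcal G_{\rm Lip}=\{\bm g:|g_i-g_j|\le\mathrm{dist}(i,j)\text{ for all }i,j\}.
\]

\begin{corollary}[Optimal variance in dimension $D$]\label{cor:lip}
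Suppose that Assumption~\ref{ass:model} holds with $\E\eps^4<\infty$, that $M\to\infty$, and that $\sum_iw_i^4=O_{\PP}(\|\bm w\|^4/M)$. Put $k=\lfloor D/2\rfloor$.
\begin{enumerate}[label=(\alph*)]
\item There is an estimator that satisfies \eqref{eq:lin} whenever $\bm g\in\mathcal G_{\rm Lip}$. For the balancing weights under Assumption~\ref{ass:cluster}, it has the limit law in Corollary~\ref{cor:cluster}.
\item Suppose further that the designs are deterministic, the weights are bounded, $B_k>0$, and $D$ is not an even integer. Suppose that, for every $a>1/D$, all but $o(M)$ units have no other unit within distance $M^{-a}$. Then this estimator is minimax over $\mathcal G_{\rm Lip}$ in the sense of Theorem~\ref{thm:lower}.
\end{enumerate}
\end{corollary}

The separation condition in (b) says that the units do not concentrate on a set of lower dimension. For a random design, it holds in probability if $\PP\{\mathrm{dist}(i,j)\le x\}\le Cx^D$ for all $i\ne j$.

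\section{Concluding Remarks}

We have shown that the noise variance of the balancing estimator can be reduced under misspecification, and that the accuracy of an auxiliary structure determines by how much. The optimal variance moves through the Bhattacharyya bounds as the approximation becomes coarser.

Several questions remain. We have not determined the optimal risk at the boundary exponents $\alpha=1/(2k)$. The lower bound is conditional on the design, so it concerns the noise term in \eqref{eq:sip} and not the sampling term. The adjustment relies on the i.i.d.\ errors assumed by SIP and may be biased under heteroskedasticity. The order $k$ must be supplied by the analyst. Lastly, our results are asymptotic, and the practical choice of $K$ needs numerical study.

\clearpage
\appendix
\begin{center}\LARGE\textbf{Supplementary Appendix}\end{center}

\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:B}}

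\begin{proof}
(a) The functionals $\psi\mapsto\E\psi^{(j)}$, $1\le j\le k$, are linearly independent on $\mathcal T$. Indeed, a linear relation would give $\varphi(t)\sum_jc_j(\ii t)^j=0$ at all rationals, and $\varphi\ne0$ near zero. The feasible set is thus a nonempty affine space. It is closed under adding constants, so $B_k$ is the infimum of $\E\psi^2$ over it.

Let $\psi_k$ be the point of smallest norm in the $L^2(F)$ closure of this set. Then $\E\psi_k^2=B_k$, and $\psi_k$ is orthogonal to the common kernel of the $k$ functionals, which contains the constants. Hence $\E\psi_k=0$, and there are real $\kappa_j$ such that $\E[\psi_k\psi]=\sum_j\kappa_j\E\psi^{(j)}$ on $\mathcal T$. For feasible $\psi$, orthogonality gives $\E[\psi_k\psi]=B_k$. This yields $\kappa_1=B_k$ and the last claim of (a). Equation~\eqref{eq:dual} holds at rational $t$, and then everywhere by continuity. Differentiating it at zero gives $\E[\eps\psi_k]=B_k$.

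(b) Monotonicity is immediate, and $\E(\eps-\psi_k)^2=\sigma^2-B_k$ by (a). If $B_k=\sigma^2$, then $\psi_k(\eps)=\eps$, and \eqref{eq:dual} becomes $-\ii\varphi'(t)=\varphi(t)\sum_j\kappa_j(\ii t)^j$. So $\varphi$ is the exponential of a polynomial. By the theorem of \citet{marc}, a nondegenerate law with such a characteristic function is Gaussian. Conversely, if $F$ is Gaussian, every feasible $\psi$ has $\E[\eps\psi]=\sigma^2\E\psi'=\sigma^2$, so $\Var\,\psi\ge\sigma^2$.

(c) We have $\E[s_je^{\ii t\eps}]=(\ii t)^j\varphi(t)$ for all $t$. Uniqueness of Fourier transforms gives $\psi_k=\sum_j\kappa_js_j$, and differentiation gives $\E[s_j\eps]=\mathbb I(j=1)$. Also $\E[s_j\psi_k]=\mathbb I(j=1)$, since $\psi_k$ is an $L^2$ limit of feasible functions. Thus $\eps-\psi_k$ is orthogonal to every $s_j$.
\end{proof}

\subsection{Auxiliary lemmas}\label{app:lemmas}

In this subsection the design is fixed. The errors are i.i.d.\ with mean zero, characteristic function $\varphi$, variance at most $\sigma^2$, and fourth moment at most $\mu_4$, where $\mu_4\ge1$. We assume $\|(\bm I-\bm H)\bm g\|_\infty\le\delta$ and
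\begin{equation}\label{eq:small}
\ell\le\tfrac1{48},\quad K^3\ell\le\tfrac15,\quad 0<8K\delta\le1,\quad K\ge\sigma^2+1,\quad
\eta_1:=\delta+\sqrt\ell+\sqrt{\mu_4}\,\ell\le1 .
\end{equation}
We write $x\lesssim y$ if $x\le CK^Cy$ for a constant $C$ that depends only on $k$ and $\sigma$. The symbol $\|\cdot\|_2$ denotes the $L^2$ norm of a random variable.

Since $\bm H$ is a projection and $\bm I-\bm G=\mathrm{diag}(1-H_{ii})^{-1}(\bm I-\bm H)$, we have
\begin{equation}\label{eq:G}
\sum_jG_{ij}^2\le2\ell,\quad \sum_iG_{ij}^2\le4\ell,\quad
\|\bm G\|_{\rm op}\le3,\quad \|\bm I-\bm G\|_{\rm op}\le2,\quad |\rho_i|\le2\delta .
\end{equation}
Moreover, $0\le\nu_i\le2/M$ and $\sum_i\nu_i=1$. From $\bm H\bm1=\bm1$ we get $\ell\ge1/M$, $\bm G\bm1=\bm1$, and
\begin{equation}\label{eq:center}
\sum_i\nu_ir_i=\sum_i\nu_i\rho_i=0 .
\end{equation}

We use the Efron--Stein inequality \citep[Theorem~3.1]{blm} in the form $\Var\,S\le\sum_j\|S-S_j\|_2^2$, where $S_j$ is any function of the errors other than $\eps_j$. Let $\bm\eps^{(j)}$ be $\bm\eps$ with its $j$th entry set to zero.

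\begin{lemma}\label{lem:es}
If $S:\mathbb R^M\to\mathbb C$ is smooth and $|\partial_j^2S|\le\beta_j$, then
\[
\|S(\bm\eps)-S(\bm\eps^{(j)})\|_2\le\sigma\|\partial_jS(\bm\eps)\|_2+2\beta_j\sqrt{\mu_4}.
\]
\end{lemma}
\begin{proof}
By Taylor's theorem and independence, the left side is at most $\|\eps_j\|_2\|\partial_jS(\bm\eps^{(j)})\|_2+\beta_j\sqrt{\mu_4}/2$. Now use $\|\partial_jS(\bm\eps^{(j)})\|_2\le\|\partial_jS(\bm\eps)\|_2+\beta_j\|\eps_j\|_2$ and $\|\eps_j\|_2^2\le\sqrt{\mu_4}$.
\end{proof}

\begin{lemma}\label{lem:prod}
Let $t\in\mathbb C$ and $R|t|^2\ell\le1/5$. Suppose that $|\chi(s)-1|$ and $|\tilde\chi(s)-1|$ are at most $R|s|^2$ at the points $s=-tG_{ij}$. Then $|\Pi_i(t;\chi)|\ge1/2$, and
\[
\Big|\frac1{\Pi_i(t;\chi)}-\frac1{\Pi_i(t;\tilde\chi)}\Big|\le6\sum_j|(\chi-\tilde\chi)(-tG_{ij})|,\qquad
\Big|\frac1{\Pi_i(t;\chi)}-1\Big|\le12R|t|^2\ell .
\]
\end{lemma}
\begin{proof}
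By \eqref{eq:G}, any product that takes at most one factor for each $j$, from either function, is within $e^{2/5}-1<1/2$ of one. Telescoping gives the first bound, with constant $4\cdot\frac32$. The second is the case $\tilde\chi\equiv1$.
\end{proof}

The next lemma identifies what the iteration \eqref{eq:iter} estimates under misspecification.

\begin{lemma}[Population fixed point]\label{lem:fix}
There is a deterministic function $\chi$ on $[-K,K]$ with $|\chi(t)-\varphi(t)|\le8\delta^2t^2$ and $|\chi(t)-1|\le Kt^2$ that has the following property. With $\pi_i(t)=1/\Pi_i(t;\chi)$,
\[
\E[\pi_i(t)e^{\ii tr_i}]=\chi(t)a_i(t),\qquad \sum_i\nu_ia_i(t)=1,\qquad a_i(t)=\sum_{j\ge0}a_{ij}(\ii t)^j,
\]
where the $a_{ij}$ are real, $a_{i0}=1$, $a_{i1}=\rho_i$, and $|a_{ij}|\le8(4\delta)^j$.
\end{lemma}
\begin{proof}
Let $\Omega$ be the set of continuous functions on the complex disc $|t|\le1/(4\delta)$ that are analytic inside it, are real on the imaginary axis, and satisfy $|\omega(t)-1|\le8\delta^2|t|^2$. This set is complete under the metric $\sup_{t\ne0}|\omega(t)-\tilde\omega(t)|/|t|^2$. Define
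\[
(T\omega)(t)=\sum_i\nu_i\frac{e^{\ii t\rho_i}}{\Pi_i(t;\omega)} .
\]
On the disc, $|t\rho_i|\le1/2$ and $|e^{\ii t\rho_i}|\le2$. By \eqref{eq:center}, $|\sum_i\nu_ie^{\ii t\rho_i}-1|\le4\delta^2|t|^2$. Lemma~\ref{lem:prod} with $R=8\delta^2$ then gives
\[
|(T\omega)(t)-1|\le(4+192\ell)\delta^2|t|^2\le8\delta^2|t|^2 .
\]
So $T$ maps $\Omega$ into itself. By the same lemma, it has Lipschitz constant at most $24\ell\le1/2$. Let $\omega$ be its fixed point, and put
\[
\chi=\varphi\omega,\qquad a_i(t)=\frac{e^{\ii t\rho_i}}{\omega(t)\Pi_i(t;\omega)} .
\]
The bounds on $\chi$ follow from $|\varphi|\le1$, $|\varphi(t)-1|\le\sigma^2t^2/2$ and \eqref{eq:small}. The first identity follows from $\E e^{\ii tr_i}=e^{\ii t\rho_i}\varphi(t)\Pi_i(t;\varphi)$ and $\Pi_i(t;\chi)=\Pi_i(t;\varphi)\Pi_i(t;\omega)$. The second is $T\omega=\omega$. Finally, $a_i$ is analytic, bounded by $8$ on the disc, real on the imaginary axis, and equal to $1+\ii t\rho_i+O(|t|^2)$ near zero. Cauchy's estimates complete the proof.
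\end{proof}

\begin{lemma}[Fluctuations]\label{lem:fluct}
For every deterministic $\bm x\in\mathbb R^M$ and real $|t|\le K$, the statistic
\[
W=\sum_ix_i\big\{\pi_i(t)e^{\ii tr_i}-e^{\ii t\eps_i}+\ii t\varphi(t)(\bm G\bm\eps)_i\big\}
\]
satisfies $\|W-\E W\|_2\lesssim\eta_1\|\bm x\|$.
\end{lemma}
\begin{proof}
Let $Z_i$ be the term in braces, and let $y_i=\pi_ie^{\ii tr_i}-e^{\ii t\eps_i}$. Lemma~\ref{lem:prod} gives $|\pi_i|\le2$ and $|\pi_i-1|\le12Kt^2\ell$. Since $\|r_i-\eps_i\|_2\le2\delta+\sigma\sqrt{2\ell}$, we have $\|y_i\|_2+\|Z_i\|_2\lesssim\eta_1$.

Put $W_j=\sum_{i\ne j}x_iZ_i$. Then
\[
\partial_jW_j=-\ii t\sum_iG_{ij}x_i\big\{y_i+e^{\ii t\eps_i}-\varphi(t)\big\},\qquad
|\partial_j^2W_j|\le\beta_j:=2K^2\sum_i|x_i|G_{ij}^2 .
\]
We bound the contribution of the $y_i$ by the operator norm of $\bm G$, and that of the centered terms $e^{\ii t\eps_i}-\varphi(t)$ by independence. This gives
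\[
\sum_j\|\partial_jW_j\|_2^2\le2K^2\Big(9\sum_ix_i^2\|y_i\|_2^2+2\ell\|\bm x\|^2\Big)\lesssim\eta_1^2\|\bm x\|^2 .
\]
The Cauchy--Schwarz inequality and \eqref{eq:G} give $\sum_j\beta_j^2\le32K^4\ell^2\|\bm x\|^2$. Now apply the Efron--Stein inequality with $S_j=W_j(\bm\eps^{(j)})$. We have $W-S_j=x_jZ_j+W_j(\bm\eps)-W_j(\bm\eps^{(j)})$, and Lemma~\ref{lem:es} bounds the last difference.
\end{proof}

\begin{lemma}[Estimating the fixed point]\label{lem:est}
For all $i$ and real $|t|\le K$,
\[
\E\Big|\frac1{\Pi_i(t;\hat\chi)}-\pi_i(t)\Big|\lesssim\frac{\eta_1}{\sqrt M},\qquad
\E|\hat\chi(t)-\chi(t)|\lesssim\frac1{\sqrt M}.
\]
\end{lemma}
\begin{proof}
Let $S(t)=\sum_i\nu_i\pi_i(t)e^{\ii tr_i}$. By Lemma~\ref{lem:fix}, $\E S(t)=\chi(t)$. By \eqref{eq:center}, $S(t)=\sum_i\nu_iq_i(r_i)$ with $q_i(x)=\pi_ie^{\ii tx}-\ii tx$. These functions satisfy $|q_i'(x)|\le t^2(12K^2\ell+|x|)$ and $|q_i''|\le2t^2$. Differentiating with respect to $\bm\eps$ and using $\|\bm I-\bm G\|_{\rm op}\le2$, we obtain $\sum_j\|\partial_jS\|_2^2\lesssim t^4/M$ and $|\partial_j^2S|\le16t^2/M$. The Efron--Stein inequality and Lemma~\ref{lem:es} yield
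\[
d_*:=\sup_{0<|t|\le K}t^{-2}\,\E|S(t)-\chi(t)|\lesssim\sqrt{\mu_4/M}.
\]

Define $d_l$ in the same way, with $\hat\chi_l$ in place of $S$. Lemma~\ref{lem:prod} with $R=K$ gives
\begin{equation}\label{eq:pierr}
\E\big|1/\Pi_i(t;\hat\chi_l)-\pi_i(t)\big|\le12t^2\ell d_l .
\end{equation}
Since $\chi(t)$ lies in the clipping disc, clipping does not increase the distance to it. Hence
\begin{equation}\label{eq:rec}
\E|\hat\chi_{l+1}(t)-\chi(t)|\le\E|S(t)-\chi(t)|+12t^2\ell d_l .
\end{equation}
Thus $d_{l+1}\le d_*+d_l/4$. As $d_0\le K$, we get $d_l\lesssim\sqrt{\mu_4/M}$ for $l\ge\log_2M-1$. The first claim now follows from \eqref{eq:pierr}.

For the second claim, apply Lemma~\ref{lem:fluct} with $\bm x=\bm\nu$. Both $\sum_i\nu_ie^{\ii t\eps_i}$ and $\bm\nu^\top\bm G\bm\eps$ have standard deviation $\lesssim M^{-1/2}$, so $\E|S(t)-\chi(t)|\lesssim M^{-1/2}$. Substitute this into \eqref{eq:rec}.
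\end{proof}

\subsection{Proof of Theorem~\ref{thm:clt}}

\begin{proof}
By conditioning on the design and passing to almost surely convergent subsequences, it suffices to treat deterministic designs with $\eta\to0$ and $K\to\infty$. Then $M\to\infty$ and $K^C\eta\to0$ for every $C$. We may assume $\delta\ge1/M$, which changes $\eta$ by at most a constant factor. Constants may now depend on $F$. Put $\bm m_j=\E\bm b^{(j)}(\eps)=((\ii t_l)^j\varphi(t_l))_{l\le K}$.

\emph{Step 1: expansion of the deconvolved features.} Suppose first that $\E\eps^4<\infty$. Then $\eta_1=O(\eta)$, and \eqref{eq:small} holds eventually. We claim that
\begin{equation}\label{eq:key}
\sum_iu_i\hat{\bm b}_i=\bm U+\sum_{j=1}^k\hat{\bm m}_j\sum_iu_ia_{ij}+O_{\PP}(K^C\eta\|\bm w\|),
\qquad \bm U:=\sum_iu_i\bm b(\eps_i)-\bm m_1\,\bm u^\top\bm G\bm\eps .
\end{equation}
Fix a coordinate $t=t_l$. We use $\sum_iu_i=0$ and $\sum_i|u_i|\le\sqrt M\|\bm w\|$, and make four replacements.
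\begin{enumerate}
\item Replace $1/\Pi_i(t;\hat\chi)$ by $\pi_i(t)$. The expected error is $\lesssim\eta_1\|\bm w\|$ by Lemma~\ref{lem:est}. What remains is the $l$th coordinate of $\bm U$ plus the statistic $W$ of Lemma~\ref{lem:fluct}, with $\bm x=\bm u$.
\item Replace $W$ by $\E W=\chi(t)\sum_iu_ia_i(t)$. The expected error is $\lesssim\eta_1\|\bm w\|$.
\item Drop the terms $j>k$ from the series for $a_i(t)$. Since $4K\delta\le1/2$, the error is $\lesssim\sqrt M\delta^{k+1}\|\bm w\|$. The term $j=0$ sums to zero.
\item Replace $\chi(t)$ by $\hat\chi(t)$ in the terms $1\le j\le k$. Since $|a_{ij}|\lesssim\delta$, Lemma~\ref{lem:est} shows that the expected error is $\lesssim\delta\|\bm w\|$.
\end{enumerate}
Summing over the $K$ coordinates proves \eqref{eq:key}. Lemmas~\ref{lem:fix} and~\ref{lem:est} also give
\begin{equation}\label{eq:m}
\|\hat{\bm m}_j-\bm m_j\|=O_{\PP}(K^C\eta),\qquad 1\le j\le k .
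\end{equation}

\emph{Step 2: infinite fourth moment.} Let $e_M=\E[\eps\,\mathbb I(|\eps|\le\sqrt M)]$ and $\tilde\eps_i=\eps_i\mathbb I(|\eps_i|\le\sqrt M)-e_M$. Then $|e_M|\le\sigma^2/\sqrt M$ and $\E|\eps_i-\tilde\eps_i|\le2\sigma^2/\sqrt M$. The $\tilde\eps_i$ have mean zero, variance at most $\sigma^2$, and fourth moment $O(M)$. As $\eta$ now includes $\sqrt M\ell$, we again have $\eta_1=O(\eta)$, so Step~1 applies to the data $\bm g+\tilde{\bm\eps}$.

Since $M\,\PP(|\eps|>\sqrt M)\to0$, we have $\tilde{\bm\eps}=\bm\eps-e_M\bm1$ with probability tending to one. On this event the two data sets have the same residuals, and $\bm u^\top\bm G\tilde{\bm\eps}=\bm u^\top\bm G\bm\eps$. The vectors $\bm m_j$ of the two error laws differ by $\lesssim M^{-1/2}$. The sum $\sum_iu_i\{\bm b(\eps_i-e_M)-\bm b(\eps_i)\}$ has mean zero and $L^2$ norm $\lesssim M^{-1/2}\|\bm w\|$. Hence \eqref{eq:key} and \eqref{eq:m} hold for the original errors as well.

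\emph{Step 3: the quadratic program.} Let $\bm\Sigma$ be the covariance matrix of $\bm b(\eps)$, and put $\bm Q=\bm\Sigma+\bm I/K$ and $\bm N=(\bm m_1,\dots,\bm m_k)$. By the linear independence shown in the proof of Proposition~\ref{prop:B}, $\bm N$ has rank $k$ for large $K$. Its smallest singular value is nondecreasing in $K$, because increasing $K$ adds rows. The population version of \eqref{eq:qp} has solution and value
\[
\bm c=\bm Q^{-1}\bm N(\bm N^\top\bm Q^{-1}\bm N)^{-1}\bm e_1,\qquad
B_{k,K}=\bm e_1^\top(\bm N^\top\bm Q^{-1}\bm N)^{-1}\bm e_1 ,
\]
where $\bm e_1=(1,0,\dots,0)^\top$. The norms of $\bm Q$, $\bm Q^{-1}$, $\bm N$ and $(\bm N^\top\bm Q^{-1}\bm N)^{-1}$ are all $\lesssim1$. Also $\E\|\hat{\bm\Sigma}-\bm\Sigma\|\lesssim\eta$, since $\bm b$ and $\bm b'$ are bounded by powers of $K$ and $\|r_i-\eps_i\|_2=O(\eta)$. These facts, \eqref{eq:m} and the resolvent identity show that \eqref{eq:qp} is feasible with probability tending to one, and that
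\begin{equation}\label{eq:c}
\|\bm c\|\lesssim1,\qquad \|\hat{\bm c}-\bm c\|+|\hat B-B_{k,K}|=O_{\PP}(K^C\eta).
\end{equation}
Moreover, $\bm c^\top\bm m_1=1$ gives $1/B_{k,K}\le K\|\bm m_1\|^2\lesssim1$.

Let $\psi=\bm c^\top\{\bm b-\E\bm b(\eps)\}$. It is feasible in the definition of $B_k$, so $B_k\le\E\psi^2\le B_{k,K}$. Each fixed feasible function is, up to a constant, a candidate in the population program for large $K$, and its penalty tends to zero. Therefore $B_{k,K}\to B_k$, and $\E(\psi-\psi_k)^2\to0$ by Proposition~\ref{prop:B}(a).

\emph{Step 4: conclusion.} Multiply \eqref{eq:key} by $\hat{\bm c}^\top$. Since the $a_{ij}$ are real, the constraints in \eqref{eq:qp} reduce the sum over $j$ to $\sum_iu_ia_{i1}=\bm u^\top\bm\rho$. Since $\E\|\bm U\|\lesssim\|\bm w\|$, the bound \eqref{eq:c} lets us replace $\hat{\bm c}^\top\bm U$ by
\[
\bm c^\top\bm U=\sum_iu_i\psi(\eps_i)-\bm u^\top\bm G\bm\eps .
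\]
Subtracting $\bm u^\top\bm r=\bm u^\top\bm\eps+\bm u^\top\bm\rho-\bm u^\top\bm G\bm\eps$ and adding $\bm w^\top\bm\eps$, we find
\begin{equation}\label{eq:final}
\hat\theta_k-\theta=\sum_i\{u_i\psi(\eps_i)+\bar w\eps_i\}+O_{\PP}(K^C\eta\|\bm w\|).
\end{equation}
Replacing $\psi$ by $\psi_k$ costs $o_{\PP}(\|\bm w\|)$, which proves \eqref{eq:lin}. Step~3 gives $\hat B\Pto B_k$. The law of large numbers and $\max_i\|r_i-\eps_i\|_2\to0$ give $\hat\sigma^2\Pto\sigma^2$. This proves (a).

Put $\mathcal V'=B_{k,K}\|\bm u\|^2+\sigma^2M\bar w^2$. Step~3 gives $\|\bm w\|^2\lesssim\mathcal V'$ and $\hat{\mathcal V}/\mathcal V'\Pto1$. In particular, the remainder in \eqref{eq:final} is $o_{\PP}(\sqrt{\mathcal V'})$. Because $\sum_iu_i=0$, the leading sum has variance $\|\bm u\|^2\E\psi^2+\sigma^2M\bar w^2\le\mathcal V'$. After division by $\sqrt{\mathcal V'}$, the terms $u_i\psi(\eps_i)$ are uniformly $\lesssim\eta$, and the terms $\bar w\eps_i$ are bounded by $|\eps_i|/(\sigma\sqrt M)$. So Lindeberg's condition holds, and every subsequential limit of $(\hat\theta_k-\theta)/\hat{\mathcal V}^{1/2}$ is centered normal with variance at most one. If $B_k>0$, this variance equals one and $\mathcal V'/\mathcal V_k\to1$. This proves (b) and (c).
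\end{proof}

\subsection{Proof of Corollary~\ref{cor:cluster}}

\begin{proof}
Let $\hat{\bm V}=n^{-1}\sum_c\bm\Lambda_c^\top\bm\Lambda_c$ and $\bar{\bm v}=n^{-1}\sum_c\bm v_c$. With probability tending to one, $\hat{\bm V}$ is invertible and $\bm w_c=n^{-1}\bm\Lambda_c\hat{\bm V}^{-1}\bar{\bm v}$. The law of large numbers gives $M/n\Pto\E M_c$ and
\[
n\|\bm w\|^2\Pto\E\|\bm w_c^*\|^2>0,\qquad
n\|\bm u\|^2\Pto\E\|\bm w_c^*-\bar w^*\bm1\|^2,\qquad
\sum_iw_i^4=O_{\PP}(n^{-3}).
\]
This proves the claim about the weights. Next,
\[
\theta=\bar{\bm v}^\top\bm h^*+\bar{\bm v}^\top\hat{\bm V}^{-1}\frac1n\sum_c\bm\Lambda_c^\top(\bm g_c-\bm\Lambda_c\bm h^*),
\]
and the last summands are centered and square integrable. Hence $\sqrt n(\theta-\mu^*)\dto\mathcal N(0,\sigma^2_{\rm samp})$.

By \eqref{eq:lin} and Lindeberg's theorem, the conditional law of $\sqrt n(\hat\theta_k-\theta)$ given the design converges in probability to a centered normal law. Its variance is the limit of $n\mathcal V_k=\sigma^2n\|\bm w\|^2-(\sigma^2-B_k)n\|\bm u\|^2$. Since $\theta$ is a function of the design, the two limits are independent and their variances add. Consistency of the variance estimator follows from Theorem~\ref{thm:clt}(a).
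\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
In case (i), let $\mathcal S$ be the set of all units. Put
\[
s=\frac{\psi_k}{B_k},\qquad
\alpha_i=\frac{B_ku_i\,\mathbb I(i\in\mathcal S)}{\sqrt{\mathcal V_k}},\qquad
\beta=\frac{\bar w}{\sqrt{\mathcal V_k}},\qquad
\zeta_i=\alpha_is(\eps_i)+\beta\eps_i .
\]
We have $\mathcal V_k\ge B_k\|\bm w\|^2$, $\E s^2=1/B_k$, $\sum_i\alpha_i^2\le B_k$ and $M\beta^2\le1/\sigma^2$. The identity $\sum_iu_i=0$ and the condition on $\mathcal S$ give $\beta\sum_i\alpha_i\to0$ and $\sum_i\E\zeta_i^2\to1$. Since $\max_i|\alpha_i|+|\beta|\to0$, the $\zeta_i$ satisfy Lindeberg's condition.

\emph{Step 1: moving the score from the error to the mean.} Let $\gamma$ be the centered logistic density with scale $\lambda=\delta/(C_0\log M)$, where $C_0$ is a large constant. Define
\[
q=\frac1{B_k}\sum_{j=1}^k(-1)^j\kappa_j\frac{\gamma^{(j)}}{\gamma}.
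\]
Each $\lambda^j\gamma^{(j)}/\gamma$ is a fixed polynomial in the logistic distribution function. Thus $\|q\|_\infty=O(\lambda^{-k})$, and our hypothesis on the weights gives
\begin{equation}\label{eq:tilt}
\max_i|\alpha_i|\,\|q\|_\infty\to0 .
\end{equation}
Let $\xi\sim\gamma$ be independent of $\eps\sim F$. Integration by parts gives
\[
\E[q(\xi)e^{\ii t\xi}]=\E[e^{\ii t\xi}]\,B_k^{-1}\sum_j\kappa_j(\ii t)^j .
\]
In particular, $\E q(\xi)=0$ and $\E[\xi q(\xi)]=1$. Comparing with \eqref{eq:dual}, we see that $\E[q(\xi)e^{\ii t(\xi+\eps)}]=\E[s(\eps)e^{\ii t(\xi+\eps)}]$ for all $t$. Therefore
\begin{equation}\label{eq:swap}
\E[q(\xi)\mid\xi+\eps]=\E[s(\eps)\mid\xi+\eps].
\end{equation}

\emph{Step 2: the least favorable family.} Let $x_M(\eps)$ be $\eps\,\mathbb I(|\eps|\le M^{1/4})$ minus its mean. For fixed $\tau\in\mathbb R$, let $P_\tau$ make all the $\eps_i$ and $\xi_i$ independent, with
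\[
\eps_i\sim F_\tau:=(1+\tau\beta x_M)F,\qquad
\xi_i\sim(1+\tau\alpha_iq)\gamma\ \ (i\in\mathcal S),\qquad \xi_i=0\ \ (i\notin\mathcal S).
\]
We observe $\bm Y=\bm\xi+\bm\eps$. For large $M$, both tilting factors lie in $[1/2,2]$, so these are probability laws. Also $\chi^2(F_\tau,F)\le\tau^2/M$.

We have $\E_\tau\xi_i=\tau\alpha_i$, and the $\xi_i$ have sub-exponential norm at most a universal constant times $\lambda$. In case (ii), a union bound gives $P_\tau(\|\bm\xi\|_\infty\le\delta)\to1$. In case (i), $(\bm I-\bm H)\E_\tau\bm\xi=\bm0$, and the rows of $\bm I-\bm H$ have norm at most one. Bernstein's inequality gives $P_\tau(\|(\bm I-\bm H)\bm\xi\|_\infty>\delta)\le2Me^{-c\delta/\lambda}$ for a universal $c>0$, which vanishes for large $C_0$. So $P_\tau(\bm\xi\in\mathcal G)\to1$ in both cases.

The target in the model $(\bm\xi,F_\tau)$ is $\theta=\bm w^\top\bm\xi+M\bar w\,\tau\beta\,\E[\eps x_M(\eps)]$. Under $P_\tau$ its variance is $O(\lambda^2\|\bm w\|^2)=o(\mathcal V_k)$. Since $\sum_{i\in\mathcal S}w_iu_i=\|\bm u\|^2+o(\|\bm w\|^2)$ and $\E[\eps x_M(\eps)]\to\sigma^2$, we obtain
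\begin{equation}\label{eq:target}
\theta/\sqrt{\mathcal V_k}=\tau+o_{P_\tau}(1).
\end{equation}

\emph{Step 3: local asymptotic normality.} The likelihood ratio of $\bm Y$ under $P_\tau$ relative to $P_0$ is $\prod_i(1+R_i)$, where, by \eqref{eq:swap},
\[
R_i=\tau\,\E_0[\alpha_is(\eps_i)+\beta x_M(\eps_i)\mid Y_i]
+\tau^2\beta\,\E_0[\alpha_iq(\xi_i)x_M(\eps_i)\mid Y_i].
\]
By \eqref{eq:tilt}, the second term has $L^2$ norm $o(M^{-1/2})$, uniformly in $i$.

For any fixed $h\in L^2(F)$, we have $\|\E_0[h(\eps_i)\mid Y_i]-h(\eps_i)\|_2\to0$ uniformly in $i$. Indeed, this norm is at most $\|h_1(Y_i)-h(\eps_i)\|_2$ for every Lipschitz $h_1$, such functions are dense in $L^2(F)$, and $\lambda\to0$. Also $x_M(\eps)\to\eps$ in $L^2$. It follows that $\sum_i\E_0(R_i-\tau\zeta_i)^2\to0$.

The differences $R_i-\tau\zeta_i$ are independent and centered. Together with Lindeberg's condition, this gives $\sum_iR_i-\tau\sum_i\zeta_i\to0$, $\sum_iR_i^2\to\tau^2$ and $\max_i|R_i|\to0$ in $P_0$-probability. Hence
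\[
\sum_i\log(1+R_i)=\tau\Delta-\tau^2/2+o_{P_0}(1),\qquad
\Delta:=\sum_i\E_0[\zeta_i\mid Y_i]\dto\mathcal N(0,1).
\]

\emph{Step 4: the bound.} For such a family, the H\'ajek--Le Cam minimax theorem \citep[Theorem~3.11.5]{vw} states that any statistics $\tilde\tau(\bm Y)$ and any $z'>0$ satisfy
\[
\inf_{J\subset\mathbb R\text{ finite}}\ \limsup_{M\to\infty}\ \min_{\tau\in J}P_\tau(|\tilde\tau-\tau|\le z')\le2\Phi(z')-1 .
\]
Take $\tilde\tau=\tilde\theta/\sqrt{\mathcal V_k}$, $z'>z$ and $L\ge\max_{\tau\in J}\tau^2$. For each $\tau\in J$, averaging over $\bm\xi$ and using \eqref{eq:target} gives
\[
\inf_{\bm\xi,F'}\PP_{\bm\xi,F'}\big(|\tilde\theta-\theta|\le z\sqrt{\mathcal V_k}\big)
\le\frac{P_\tau(|\tilde\theta-\theta|\le z\sqrt{\mathcal V_k})}{P_\tau(\bm\xi\in\mathcal G)}
\le P_\tau(|\tilde\tau-\tau|\le z')+o(1).
\]
Letting $z'\downarrow z$ proves the bound. If $\bar w=0$, then $F_\tau=F$ for every $\tau$.

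\emph{Step 5: attainment.} Take any sequence $(\bm\xi,F')$ with $\bm\xi\in\mathcal G$ and $\chi^2(F',F)\le L/M$. By the Cauchy--Schwarz inequality, every event $E$ satisfies
\begin{equation}\label{eq:contig}
\PP_{\bm\xi,F'}(E)\le e^{L/2}\,\PP_{\bm\xi,F}(E)^{1/2}.
\end{equation}
So the remainder in \eqref{eq:lin} is still negligible under $F'$, and the estimation error is
\[
\sum_i\{u_i\psi_k(\eps_i)+\bar w\eps_i\}-M\bar w\,\E_{F'}\eps+o_{\PP}(\|\bm w\|).
\]
Replace $\psi_k$ and the identity function by bounded $F$-centered functions within $\varsigma$ of them in $L^2(F)$. The sum changes by a variable whose $L^2$ norm under $F$ is at most $2\varsigma\|\bm w\|$, and \eqref{eq:contig} controls this change under $F'$. The centering changes by at most $\sqrt L\,\varsigma\|\bm w\|$. For the bounded functions, the expression has mean zero under $F'$ because $\sum_iu_i=0$. Lindeberg's theorem applies to it, and the relevant moments converge to those under $F$. Letting $\varsigma\to0$ shows that the error divided by $\sqrt{\mathcal V_k}$ converges to $\mathcal N(0,1)$. As the sequence was arbitrary, equality follows.
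\end{proof}

\subsection{Proof of Corollary~\ref{cor:lip}}

\begin{proof}
(a) Put $m=\lceil\log M\rceil$ and $\delta=(m^2/M)^{1/D}$. Partition the units into at most $CM/m^2$ sets of diameter at most $\delta$. Split each set into groups of exactly $m$ units, leaving fewer than $m$ over. At most $CM/m$ units are left over in total. By the Cauchy--Schwarz inequality, their squared weights sum to $o_{\PP}(\|\bm w\|^2)$.

On the grouped units, take the group indicators as the auxiliary structure. Then $\ell=1/m$ and $\|(\bm I-\bm H)\bm g\|_\infty\le\delta$. Since $k+1>D/2$, the term $\sqrt M\delta^{k+1}$ vanishes at a polynomial rate, so $\eta=O_{\PP}(m^{-1/2})$. Apply Theorem~\ref{thm:clt} to these units with $K=\lceil\log m\rceil$, and add $w_iY_i$ for each leftover unit. The average weight of the grouped units differs from $\bar w$ by $o_{\PP}(\|\bm w\|/\sqrt M)$. The resulting expansion therefore differs from \eqref{eq:lin} by a centered sum with conditional variance $o_{\PP}(\|\bm w\|^2)$. This proves \eqref{eq:lin}, which is the only property of the estimator used for the limit law in Corollary~\ref{cor:cluster}.

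(b) Since $2k<D$, we can choose $a$ with $1/D<a<1/(2k)$. Put $\delta=M^{-a}/2$, and let $\mathcal S$ be the set of units with no other unit within distance $M^{-a}$. Every $\bm\xi$ supported on $\mathcal S$ with $\|\bm\xi\|_\infty\le\delta$ lies in $\mathcal G_{\rm Lip}$. Boundedness of the weights gives $\sum_{i\notin\mathcal S}u_i^2=o(\|\bm w\|^2)$ and
\[
\|\bm w\|_\infty/\|\bm w\|=O(M^{-1/2})=o\{(\delta/\log M)^k\}.
\]
Theorem~\ref{thm:lower}(ii) applies, and by (a) its bound is attained.
\end{proof}

\end{document}
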